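\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Pseudocodes and convergent bounds on\\one-shot classical communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programs limit the number of classical messages that one use of a quantum channel can carry. Singh, Nuradha, and Wilde obtained a hierarchy of such limits from $k$-extendible measurements, but their hierarchy need not approach the capacity. We analyze a moment hierarchy that is at least as tight at every level $k$ and that does converge. For a finite-dimensional channel and maximal error $\eps<1$, its $k$th level lies between the one-shot capacities at errors $\eps$ and $\eps+144\,d^7(1-\eps)^{-5/2}k^{-2}$, where $d$ is the smaller of the input and output dimensions. For the optimal average success probability, the gap is $O(k^{-4})$ uniformly over channels, with a prefactor polynomial in both dimensions and in the number of messages. This doubles the convergence exponent obtained by Ta and Tran. In the worst case over channels of suitable fixed dimensions, the exponent four is optimal for our hierarchy and the exponent two is optimal for theirs. For a fixed channel and level, our programs for $n$ channel uses have size polynomial in $n$, whatever the number of messages.
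\end{abstract}

\section{Introduction}

Sending a classical message is the most basic use of a quantum channel. Finding the best code for a single use is a nonconvex problem, because the codewords and the decoding measurement must be chosen together. It is NP-hard already for two messages~\cite{DFKR25}. This motivates upper bounds given by semidefinite programs (SDPs), such as those of~\cite{MW14,WXD18}.

Singh, Nuradha, and Wilde~\cite[Theorem~1]{SNW24} strengthened the bound of~\cite{MW14} by requiring its binary test to be $k$-extendible with positive partial transposes. This gives one upper bound on the maximal-error capacity for each $k$. At fixed $k$, their program for $n$ channel uses has size polynomial in $n$. However, these programs approximate a test and not the code itself, and all of them can exceed the capacity by arbitrarily many bits.

Convergent hierarchies are known for the average success probability. The one in~\cite{DFKR25}, based on~\cite{BBFS22}, has error $O(k^{-1/2})$. The fastest guarantee known to us that is uniform over channels is due to Ta and Tran~\cite{TT26}: for input dimension $|A|$, their level $L$ has error $O(|A|^2/L^2)$ times the advantage over random guessing. Neither result concerns the maximal error. Moreover, the program of~\cite{TT26} uses a separate degree for each codeword, so that its size, as formulated, is exponential in the number of messages.

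In this paper, we apply the moment method~\cite{Las01,Par03} jointly to the codewords and to a Naimark isometry of the decoder. We call the feasible points pseudocodes. The resulting capacity bound is never worse than that of~\cite{SNW24} at the same level, and it keeps the polynomial size in the blocklength. In addition, every feasible point can be rounded to a code with the same number of messages, at a cost of $O(k^{-2})$ in the maximal error. For the average success probability, we improve the uniform convergence rate from quadratic to quartic.

Our proofs build on several earlier ideas. Squared polynomial kernels on spheres come from~\cite{NOP09,FF21}, and rounding by reweighting and taking means comes from~\cite{BRS11,BKS17}. The route to a quartic rate, in which one localizes and then controls the cubic Taylor polynomial, is due to Zhao and Gan~\cite{ZG26} for the torus. Zeiss and Berta~\cite{ZB26} sharpened it and applied it to separable states. Blomenhofer \emph{et al.}~\cite{Blo26} obtained quartic rates on the hypercube, and on more general sets with constants that depend on the objective polynomial. (We follow the account of~\cite{ZG26,Blo26} given in~\cite{ZB26}.) The new content of our quartic bound is a prefactor that is independent of the channel and polynomial in the dimensions, which also yields a relative error bound.

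Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:pseudo} defines pseudocodes. Section~\ref{sec:app} states the convergence theorems, the lower bounds, and the reduction for many channel uses. The theorems are proved in the appendices.

\section{Notations and preliminaries}\label{sec:prelim}

All systems are finite dimensional. Throughout, $\cN_{A\to B}$ is a quantum channel, $\Gamma^{\cN}\coloneqq\sum_{i,j}|i\rangle\!\langle j|\otimes\cN(|i\rangle\!\langle j|)$ is its Choi operator, $U\colon A\to BR$ is a Stinespring isometry for it, and
\begin{equation}
d\coloneqq\min\{|A|,|B|\}.
\end{equation}
An unmarked norm is the Euclidean or Hilbert--Schmidt norm, and $\|\cdot\|_1$ is the trace norm. Integrals over a sphere use the uniform probability measure.

A code with $M$ messages consists of states $\rho_1,\ldots,\rho_M$ on $A$ and a positive operator-valued measure (POVM) $\{\Lambda_x\}_{x=1}^M$ on $B$. Message $x$ is decoded correctly with probability $\Tr[\Lambda_x\cN(\rho_x)]$. The one-shot classical capacity $C^\eps(\cN)$ is the largest value of $\log_2M$ for which all $M$ of these probabilities can be at least $1-\eps$. It is $+\infty$ for $\eps\ge1$. We write $P(\cN,M)$ for the largest possible average of the $M$ probabilities. Pure codewords suffice for both quantities, since $\rho_x$ can be replaced by a top eigenvector of $\cN^\dagger(\Lambda_x)$.

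\section{$k$-Pseudocodes}\label{sec:pseudo}

We first describe codes by polynomial equations. Let $\psi_1,\ldots,\psi_M$ be vectors in $A$, and let $V$ be the matrix obtained by stacking $M$ operators $V_1,\ldots,V_M$ on $B$. We regard $c\coloneqq(\psi_1,\ldots,\psi_M,V)$ as a vector of
\begin{equation}
D\coloneqq2M(|A|+|B|^2)
\end{equation}
real variables. The solutions of
\begin{equation}\label{eq:variety}
\psi_x^\dagger\psi_x=1\quad\forall x,\qquad V^\dagger V=I_B
\end{equation}
give all codes with pure codewords, through $\rho_x=\psi_x\psi_x^\dagger$ and $\Lambda_x=V_x^\dagger V_x$. The success probabilities and their average are the quartic polynomials
\begin{equation}
g_x\coloneqq\Tr\!\left[V_x^\dagger V_x\,\cN(\psi_x\psi_x^\dagger)\right],\qquad f\coloneqq\frac1M\sum_xg_x .
\end{equation}
Write the real and imaginary parts of~\eqref{eq:variety} as quadratic equations $\zeta_i(c)=0$.

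\begin{definition}[$k$-pseudocode]
For an integer $k\ge1$, a $k$-pseudocode with $M$ messages is a linear functional $\pE$ on the real polynomials in $c$ of degree at most $2k+2$ such that
\begin{equation}\label{eq:pseudo}
\pE[1]=1,\qquad\pE[p^2]\ge0\ \ (\deg p\le k+1),\qquad\pE[\zeta_ip]=0\ \ (\deg p\le2k).
\end{equation}
We denote the supremum of $\pE[f]$ over these functionals by $P_k(\cN,M)$.
\end{definition}

The conditions in~\eqref{eq:pseudo} are semidefinite constraints on the values of $\pE$ on monomials. Evaluation at a code satisfies them, and so $P_1\ge P_2\ge\cdots\ge P$. We extend $\pE$ linearly to complex polynomials and entrywise to matrices. Then $\pE[H^\dagger H]\ge0$ for every polynomial matrix $H$ of degree at most $k+1$.

We say that $p\equiv q$ \emph{in degree $e$} if $p-q=\sum_i\zeta_ip_i$ with $\deg p_i\le e-2$. We say that $p\preceq q$ in degree $e$ if $q-p\equiv\sigma$ in degree $e$ for a sum of squares $\sigma$ of degree at most $e$. When $e\le2k+2$, these relations imply $\pE[p]=\pE[q]$ and $\pE[p]\le\pE[q]$, respectively.

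\subsection{Adding error constraints}

To constrain each message separately, we introduce real slack variables $s=(s_1,\ldots,s_M)$.

\begin{definition}[$(k,\eps)$-pseudocode]
A $(k,\eps)$-pseudocode for $\cN$ is a linear functional on the real polynomials in $(c,s)$ of degree at most $2k+2$ that satisfies~\eqref{eq:pseudo} for polynomials $p(c,s)$, together with
\begin{equation}\label{eq:error}
\pE\!\left[(g_x-s_x^2-1+\eps)\,p\right]=0\qquad\forall x,\ \deg p\le2k-2 .
\end{equation}
\end{definition}

In particular, $\pE[g_x]\ge1-\eps$ for every $x$. Every code with maximal error at most $\eps$ gives a $(k,\eps)$-pseudocode for all $k$.

Both definitions are stable under \emph{reweighting}. Let $1\le j\le k$, and let $K$ be a sum of squares of degree at most $2(k-j)$ with $\pE[K]>0$. Then $p\mapsto\pE[Kp]/\pE[K]$ is a $j$-pseudocode, or a $(j,\eps)$-pseudocode, respectively.

\section{Application to one-shot classical capacity}\label{sec:app}

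Let us recall the bound of~\cite[Theorem~1]{SNW24}, which we denote by $E_k^\eps(\cN)$. It equals $-\log_2\inf\lambda$, where the infimum is over $\lambda\ge0$, states $\rho_A$, and operators $Q^y$ on $AB_1\cdots B_k$, indexed by $y\in\{0,1\}^k$, such that:
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item each $Q^y$ is positive semidefinite and remains so after transposing $B_1\cdots B_i$, for every $i\le k$;
\item the family is covariant under simultaneous permutations of the systems $B_i$ and the bits $y_i$;
\item $\sum_yQ^y=\rho_A\otimes I$, and each $\sum_{y_k}\Tr_A[Q^y]$ has the form $X\otimes I_{B_k}$;
\item $Q\coloneqq\sum_{y:y_1=0}Q^y$ satisfies $\Tr_A[Q]\le\lambda I$ and $|B|^{1-k}\Tr[Q\,(\Gamma^{\cN}_{AB_1}\otimes I)]\ge1-\eps$.
\end{enumerate}
We replace it with
\begin{equation}
C_k^\eps(\cN)\coloneqq\log_2\max\{M:\text{there is a $(k,\eps)$-pseudocode for $\cN$ with $M$ messages}\}.
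\end{equation}
Only values $M\le d/(1-\eps)$ can be feasible (see~\eqref{eq:Mbound}), so finitely many SDP feasibility problems determine this quantity.

\begin{theorem}\label{thm:max}
For every channel $\cN_{A\to B}$, every $\eps\in[0,1)$, and every $k\ge1$,
\begin{equation}\label{eq:main}
C^\eps(\cN)\le C_k^\eps(\cN)\le\min\left\{E_k^\eps(\cN),\ C^{\eps+\delta_k}(\cN)\right\},\qquad
\delta_k\coloneqq\frac{144\,d^7}{(1-\eps)^{5/2}\,k^2}.
\end{equation}
Furthermore, $C_k^\eps(\cN)=C^\eps(\cN)$ for all $k\ge k_0$, where $k_0$ depends only on $|A|$, $|B|$, and $\eps$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:local} and~\ref{app:max}.
\end{proof}

The error $\delta_k$ does not depend on the larger of the two dimensions. The rounding behind it discards no messages and uses no shared randomness. The last assertion is a direct consequence of general degree bounds for the real Nullstellensatz, and the resulting $k_0$ is enormous. The quantitative content of the theorem is~\eqref{eq:main}.

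The bounds $E_k^\eps$ have no such convergence property. To see this, we add erasures to a channel of the kind used in~\cite{CLMW11} to separate unassisted from non-signalling codes. On input $a\in\{1,\ldots,m\}$, this classical channel outputs an erasure symbol with probability $\eps$, and otherwise a uniformly random two-element set containing $a$. Let $\Pi_a^0$ project onto the sets containing $a$, and let $\Pi_a^1\coloneqq I-\Pi_a^0$. Then
\begin{equation}
Q^y=\frac1m\sum_a|a\rangle\!\langle a|\otimes\Pi_a^{y_1}\otimes\cdots\otimes\Pi_a^{y_k}
\end{equation}
satisfies (E1)--(E4) with $\lambda=2/m$, and so $E_k^\eps\ge\log_2(m/2)$ for every $k$. On the other hand, the average success probability is maximized by a deterministic encoder. If it uses $j\le M$ distinct inputs, counting the outputs that it can produce gives
\begin{equation}
MP(\cN,M)=\eps+(1-\eps)\left(j-\frac{j(j-1)}{2(m-1)}\right).
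\end{equation}
Thus $P\ge1-\eps$ forces $M-j+\frac{j(j-1)}{2(m-1)}\le\frac{\eps}{1-\eps}$, and hence $M=O(\sqrt m)$ at fixed $\eps<1$. It follows that $E_k^\eps-C^\eps\ge\frac12\log_2m-O(1)$ for all $k$ simultaneously.

\subsection{Quartic convergence for the average error}

For the average success probability, we obtain a faster rate with a prefactor that involves both dimensions.

\begin{theorem}\label{thm:avg}
There is a universal constant $K_*$ such that, for every channel $\cN_{A\to B}$, every $M\ge2$, and every $k\ge1$,
\begin{equation}\label{eq:avg}
0\le P_k(\cN,M)-P(\cN,M)\le\frac{K_*(M+|B|)^2D^5}{k^4}\,
\min\left\{1,\ 4M|A||B|\left(P(\cN,M)-\frac1M\right)\right\},
\end{equation}
where $D=2M(|A|+|B|^2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

The trace-norm contraction coefficient of $\cN$ equals $2P(\cN,2)-1$~\cite{DFKR25}. At fixed dimensions, $2P_k(\cN,2)-1$ therefore approximates it from above within a factor $1+O(k^{-4})$, uniformly in $\cN$.

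We now compare with the level-$L$ value $P_L^{\mathrm{TT}}(\cN,M)$ of~\cite[Definition~3.1]{TT26}. It is the infimum of those $\gamma$ for which a Hermitian polynomial matrix $Y$, of degree at most $2L$ in each codeword, satisfies
\begin{equation}\label{eq:TT}
Y(\psi_1,\ldots,\psi_M)\ge\frac1M\cN(\psi_x\psi_x^\dagger)\quad\forall x,\qquad\Tr[Y(\psi_1,\ldots,\psi_M)]\le\gamma
\end{equation}
on unit vectors, with sum-of-squares certificates for these inequalities. The next theorem shows that the difference in exponents is a property of the hierarchies and not of their analyses.

\begin{theorem}\label{thm:lower}
There is a constant $\kappa>0$ for which the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item There is a channel $\cN$ such that $P_k(\cN,2)-P(\cN,2)\ge\kappa k^{-4}$ for all $k\ge1$.
\item For every $L\ge1$, there is a channel $\cN_L$ with $|A|=6$ and $|B|=8$ such that $P_L^{\mathrm{TT}}(\cN_L,2)-P(\cN_L,2)\ge\kappa L^{-2}$.
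\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
These comparisons concern levels, not running times. Our programs have more variables than those of~\cite{SNW24}. The prefactor in~\eqref{eq:avg} is larger than that of~\cite{TT26}, so the improvement over the latter applies at high accuracy. Also, part (a) is consistent with the finite convergence in Theorem~\ref{thm:max}, since the program for $P_k$ does not contain the constraints~\eqref{eq:error}.
\end{remark}

\subsection{Computing the bounds in the $n$-shot setting}

For $\cN^{\otimes n}$, both the dimensions and the relevant values of $M$ are exponential in $n$. As in~\cite{FST22,SNW24}, we can exploit permutations of the channel uses. Here we also need permutations of the messages.

\begin{theorem}\label{thm:nshot}
Fix $\cN$ and $k$. The program for $P_k(\cN^{\otimes n},M)$ and the feasibility problem for $(k,\eps)$-pseudocodes for $\cN^{\otimes n}$ are equivalent to SDPs whose size is bounded by a polynomial in $n$ that does not depend on $M$. Their coefficients can be computed with $\operatorname{poly}(n)$ arithmetic operations.
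\end{theorem}
\begin{proof}
See Appendix~\ref{app:nshot}.
\end{proof}

At fixed $\eps<1$, bisection with $O(n)$ such feasibility problems finds a feasible $M$ for which $M+1$ is infeasible. Deleting messages from a code does not increase its maximal error, and so this $M$ satisfies $C^\eps(\cN^{\otimes n})\le\log_2M\le C_k^\eps(\cN^{\otimes n})$.

\section{Conclusion and future works}

Pseudocodes refine the capacity bounds obtained from extendible measurements into a convergent hierarchy, while keeping polynomial size in the blocklength at each fixed level. The rounding error is $O(k^{-2})$ for the maximal error, with a prefactor that depends only on $\eps$ and the smaller dimension. It is $O(k^{-4})$ for the average error, and this exponent cannot be improved.

We do not know whether the maximal error admits an exponent larger than two with a prefactor polynomial in the dimensions. It is also open whether the prefactor of the quartic bound can be made independent of the larger dimension, and how small the level $k_0$ in Theorem~\ref{thm:max} can be.

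\appendices

\section{Localization of pseudocodes}\label{app:local}

Both convergence proofs split a pseudocode into reweightings, each concentrated near one point.

\begin{lemma}\label{lem:local}
Let $N\ge6$, $e,r\ge1$, and $j\in\{1,2\}$ be integers with $e(r+j)\le k+1$. Let $F$ be a vector of $N-1$ real polynomials in $c$ of degree at most $e$. Suppose that $\|F\|^2+\Theta\equiv1$ in degree $2e$, where $\Theta$ is a sum of squares of degree at most $2e$. Then there are sums of squares $K_u$ of degree at most $2er$, depending polynomially on a unit vector $u=(u',u_0)\in\mathbb R^{N-1}\times\mathbb R$, such that $\int K_u\,du\equiv1$ in degree $2er$ and every $k$-pseudocode satisfies
\begin{equation}\label{eq:local}
\int\pE\!\left[K_u\,\|F-u'\|^{2j}\right]du\le(N/r)^{2j}.
\end{equation}
\end{lemma}

\begin{proof}
We first construct a kernel on the sphere. Set $b\coloneqq(N+3)/2$ and $\omega\coloneqq r(r+b+1)$. Let
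\begin{equation}
q(\tau)\coloneqq{}_2F_1(-r,r+b+1;b+1;\tau)=\sum_{i=0}^rq_i\tau^i
\end{equation}
be the Jacobi polynomial of degree $r$ that is orthogonal on $[0,1]$ for the weight $\tau^b$. Its first coefficients are
\begin{equation}
q_0=1,\qquad q_1=-\frac{\omega}{b+1},\qquad q_2=\frac{\omega(\omega-b-2)}{2(b+1)(b+2)} .
\end{equation}
The rational function $\mu(a)\coloneqq\int_0^1q(\tau)\tau^{a-1}d\tau=\sum_iq_i/(a+i)$ vanishes at $a=b+1,\ldots,b+r$. It is therefore proportional to $\prod_{i=1}^r(b+i-a)\big/\prod_{i=0}^r(a+i)$, which gives
\begin{equation}
\frac{\mu(b-1)}{\mu(b)}=\frac{\omega+b}{b-1},\qquad\frac{\mu(b-2)}{\mu(b-1)}=\frac{\omega+2b-2}{2(b-2)} .
\end{equation}
Expanding one factor of $q$ in each integral, we find that
\begin{align}
\frac{\int_0^1q^2\tau^{b-3}d\tau}{\int_0^1q^2\tau^{b-1}d\tau}
&=\frac{\mu(b-2)+q_1\mu(b-1)+q_2\mu(b)}{\mu(b)}\notag\\
&=\frac{6\omega^2}{(b^2-1)(b^2-4)}+\frac{(4b-2)\omega}{(b^2-1)(b-2)}+\frac b{b-2}\ \ge\ \frac{6r^4}{b^4}.\label{eq:ratio}
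\end{align}
For $z\in\mathbb R^N$, let $\kappa_u(z)$ be the constant multiple of $q((1-\langle u,z\rangle)/2)^2$ whose integral over $u$ is one when $\|z\|=1$. For such $z$ and uniform $u$, the variable $\tau=\|z-u\|^2/4$ has density proportional to $\tau^{b-3}(1-\tau)^{b-3}$. The nonincreasing factor $(1-\tau)^{b-3}$ can only lower the mean of $\tau^2$. Hence~\eqref{eq:ratio} and $N\ge6$ imply that
\begin{equation}\label{eq:fourth}
\int\kappa_u(z)\|z-u\|^4du\le\frac{16b^4}{6r^4}=\frac{(N+3)^4}{6r^4}\le\left(\frac Nr\right)^4\qquad(\|z\|=1).
\end{equation}
By rotation invariance, for all $z\in\mathbb R^N$ and $i\in\{0,1,2\}$ we have $\int\kappa_u(z)\|z-u\|^{2i}du=\chi_i(\|z\|^2)$, with $\chi_i$ a polynomial of degree at most $r+i$. Here $\chi_0(1)=1$. By~\eqref{eq:fourth} and Jensen's inequality, $\chi_j(1)\le(N/r)^{2j}$.

We now transfer these identities to the variables $c$. For a polynomial $h$ in $z=(z',z_0)$, define
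\begin{equation}
\widehat h\coloneqq\tfrac12\left(h(F,\sqrt\Theta)+h(F,-\sqrt\Theta)\right).
\end{equation}
This is a polynomial in $c$ of degree at most $e\deg h$. The map $h\mapsto\widehat h$ preserves sums of squares, because it sends $(h_0(z',z_0^2)+z_0h_1(z',z_0^2))^2$ to $h_0(F,\Theta)^2+\Theta\,h_1(F,\Theta)^2$. It sends $\chi_i(\|z\|^2)$ to $\chi_i(\|F\|^2+\Theta)$, which is $\equiv\chi_i(1)$ in degree $2e(r+i)$.

Set $K_u\coloneqq\widehat{\kappa_u}$. The case $i=0$ gives $\int K_u\,du\equiv1$. The polynomial $\kappa_u(z)(\|z-u\|^{2j}-\|z'-u'\|^{2j})$ is a sum of squares, and so $\pE$ is nonnegative on its image. Integrating over $u$ shows that the left side of~\eqref{eq:local} is at most $\chi_j(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

The inequality $C^\eps\le C_k^\eps$ holds because codes give pseudocodes. For the other claims, let $\pE$ be a $(k,\eps)$-pseudocode with $M$ messages.

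\emph{Comparison with extendible measurements.}
Put $\Lambda_x^0\coloneqq V_x^\dagger V_x$ and $\Lambda_x^1\coloneqq\sum_{x'\ne x}V_{x'}^\dagger V_{x'}$, and define
\begin{equation}
Q^y\coloneqq\frac1M\sum_x\pE\!\left[(\psi_x\psi_x^\dagger)^T\otimes\Lambda_x^{y_1}\otimes\cdots\otimes\Lambda_x^{y_k}\right],\qquad
\rho_A\coloneqq\frac1M\sum_x\pE\!\left[(\psi_x\psi_x^\dagger)^T\right].
\end{equation}
Every tensor factor, as well as its transpose, has the form $H^\dagger H$ with $H$ of degree one. This proves (E1), and (E2) follows from the product form. The relations $\Lambda_x^0+\Lambda_x^1\equiv I$ and $\psi_x^\dagger\psi_x\equiv1$ give (E3) and show that $\rho_A$ is a state. They also give $\Tr_A[Q]=I/M$ and $|B|^{1-k}\Tr[Q(\Gamma^{\cN}\otimes I)]=\pE[f]\ge1-\eps$. Thus (E4) holds with $\lambda=1/M$, and $\log_2M\le E_k^\eps(\cN)$.

\emph{Reduction to the smaller system.}
If $d=|A|$, let $W_x\coloneqq\psi_x$ and $Z_x\coloneqq(V_x\otimes I_R)U$. Otherwise, let $W_x$ be the $|B|\times|R|$ matrix of coefficients of $U\psi_x$, and let $Z_x\coloneqq V_x$. In both cases these matrices are linear in $c$, and the $d\times d$ matrices $S_x\coloneqq W_xW_x^\dagger$ and $T_x\coloneqq Z_x^\dagger Z_x$ satisfy
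\begin{equation}\label{eq:ST}
g_x=\Tr[S_xT_x]=\|Z_xW_x\|^2,\qquad\Tr[S_x]\equiv1,\qquad\sum_xT_x\equiv I_d .
\end{equation}
Lagrange's identity gives $g_x\preceq\|Z_x\|^2\|W_x\|^2\equiv\Tr[T_x]$ in degree four. Therefore every pseudocode satisfies $\pE[f]\le d/M$, and in the present case
\begin{equation}\label{eq:Mbound}
M\le\frac d{1-\eps}.
\end{equation}

\emph{Rounding.}
We construct a code with $M$ messages and maximal error at most $\eps+\delta_k$. We may assume that $M\ge2$, and that $k\ge4$ since otherwise $\delta_k>1$. Identify Hermitian $d\times d$ matrices isometrically with $\mathbb R^{d^2}$. Set $N\coloneqq3Md^2$ and
\begin{equation}
F\coloneqq\left(\frac{S_1}{\sqrt{2M}},\ldots,\frac{S_M}{\sqrt{2M}},\frac{T_1}{\sqrt{2d}},\ldots,\frac{T_M}{\sqrt{2d}}\right),
\end{equation}
padded with zeros to length $N-1$. Let
\begin{equation}
\Theta\coloneqq\frac1{2M}\sum_x\left(\Tr[S_x]^2-\Tr[S_x^2]\right)+\frac1{2d}\sum_{x\ne x'}\Tr[T_xT_{x'}].
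\end{equation}
By the Cauchy--Binet formula, $\Tr[S_x]^2-\Tr[S_x^2]$ is twice the sum of the squared moduli of the $2\times2$ minors of $W_x$. Also, $\Tr[T_xT_{x'}]=\|Z_xZ_{x'}^\dagger\|^2$. Hence $\Theta$ is a sum of squares, and~\eqref{eq:ST} shows that $\|F\|^2+\Theta\equiv1$ in degree four.

Apply Lemma~\ref{lem:local} with $e=2$, $j=1$, and $r=\lfloor(k-1)/2\rfloor\ge k/4$. The integrand in~\eqref{eq:local} is nonnegative, and $\pE[K_u]$ is a probability density. So there is a $u$ with $\pE[K_u]>0$ for which the reweighting $\pE_u$ of $\pE$ by $K_u$ satisfies
\begin{equation}\label{eq:var}
\pE_u\!\left[\|F-\pE_u[F]\|^2\right]\le\pE_u\!\left[\|F-u'\|^2\right]\le\frac{N^2}{r^2}\le\frac{144M^2d^4}{k^2}.
\end{equation}
Since $\deg K_u\le4r\le2(k-1)$, the functional $\pE_u$ is a $(1,\eps)$-pseudocode. In particular, $\pE_u[g_x]\ge1-\eps$ for every $x$.

The operators $\rho_x\coloneqq\pE_u[\psi_x\psi_x^\dagger]$ are states, and the operators $\Lambda_x\coloneqq\pE_u[V_x^\dagger V_x]$ form a POVM. By linearity, this code decodes $x$ correctly with probability $\Tr[\bar S_x\bar T_x]$, where $\bar S_x\coloneqq\pE_u[S_x]$ and $\bar T_x\coloneqq\pE_u[T_x]$. We have
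\begin{align}
\pE_u[g_x]-\Tr[\bar S_x\bar T_x]
&=\pE_u\!\left[\Tr[(S_x-\bar S_x)(T_x-\bar T_x)]\right]\\
&\le\sqrt{Md}\ \pE_u\!\left[\frac{\|S_x-\bar S_x\|^2}{2M}+\frac{\|T_x-\bar T_x\|^2}{2d}\right]\\
&\le\frac{144M^{5/2}d^{9/2}}{k^2}\le\delta_k .
\end{align}
The first inequality uses $2\langle a,b\rangle\preceq\|a\|^2+\|b\|^2$, the second uses~\eqref{eq:var}, and the third uses~\eqref{eq:Mbound}. This holds for every $x$, and so $\log_2M\le C^{\eps+\delta_k}(\cN)$.

\emph{Finite convergence.}
We use the real Nullstellensatz with degree bounds~\cite{LPR20}. It states that, if real polynomials $h_1,\ldots,h_m$ have no common real zero, then $-1=\sigma+\sum_ih_ip_i$ for a sum of squares $\sigma$ and polynomials $p_i$. The degrees of all terms are bounded by a function of $m$, the number of variables, and the degrees of the $h_i$ alone.

Suppose that no code with $M$ messages has maximal error at most $\eps$. Then~\eqref{eq:variety} and the equations $g_x-s_x^2=1-\eps$ have no common real solution. Once $k$ exceeds a bound that depends only on $|A|$, $|B|$, and $M$, applying a $(k,\eps)$-pseudocode to the resulting identity gives $-1\ge0$. So no such pseudocode exists. Let $k_0$ be the largest of these bounds over $M\le d/(1-\eps)$. \hfill$\square$

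\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

Rounding to the mean loses the second moments. The next lemma preserves all moments up to order three. It is the moment form of~\cite[Lemma~10.6]{ZG26}, with the linear dependence on $D$ found in~\cite{ZB26}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:match}
Let $\pE$ be a $1$-pseudocode, $t\coloneqq c-\pE[c]$, and $\nu\coloneqq\pE[\|t\|^4]$. There is a random vector $\xi\in\mathbb R^D$ such that $\mathbb E[\|\xi\|^4]\le28D\nu$ and $\mathbb E[J(\xi)]=\pE[J(t)]$ for every polynomial $J$ of degree at most three.
\end{lemma}

\begin{proof}
Rotate the coordinates so that $\Sigma\coloneqq\pE[tt^T]$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\cdots$. If $\lambda_i=0$, then the Cauchy--Schwarz inequality shows that every moment of order at most three containing $t_i$ vanishes. In that case we set $\xi_i=0$ and discard the coordinate.

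Put $m_{ijl}\coloneqq\pE[t_it_jt_l]$. The polynomials $t_i/\sqrt{\lambda_i}$ are orthonormal for $\pE$, so Bessel's inequality gives $\sum_im_{ijl}^2/\lambda_i\le\pE[t_j^2t_l^2]$. Grouping monomials by their largest index, write
\begin{equation}\label{eq:cubic}
\pE\!\left[\langle z,t\rangle^3\right]=\sum_iz_i\,z^TG_iz ,
\end{equation}
where $G_i$ is symmetric and supported on the first $i$ coordinates. Each entry $(G_i)_{jl}$ with $j,l\le i$ equals $m_{ijl}$ multiplied by $3$, $3/2$, or $1$. Consequently, $\sum_i\|G_i\|^2/\lambda_i\le9\nu$.

Diagonalize $G_i=\sum_{l\le i}\gamma_{il}v_{il}v_{il}^T$ in an orthonormal basis of the span of the coordinate vectors $e_1,\ldots,e_i$. The identity $6ab^2=(a+b)^3+(a-b)^3-2a^3$ turns~\eqref{eq:cubic} into $\sum_\alpha\beta_\alpha\langle z,w_\alpha\rangle^3$. Each pair $(i,l)$ contributes three terms: the vectors $e_i\pm v_{il}$ with coefficient $\gamma_{il}/6$, and the vector $e_i$ with coefficient $-\gamma_{il}/3$. Give these three terms the weight $\omega_\alpha\coloneqq\lambda_i/(5D)$. Then $\Sigma'\coloneqq\sum_\alpha\omega_\alpha w_\alpha w_\alpha^T$ is diagonal, and
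\begin{equation}
\Sigma'_{jj}=\frac{3j\lambda_j+2\sum_{i\ge j}\lambda_i}{5D}\le\lambda_j .
\end{equation}
Since $\|e_i+v_{il}\|^4+\|e_i-v_{il}\|^4\le16$, we also have
\begin{equation}
\sum_\alpha\frac{\beta_\alpha^2}{\omega_\alpha}\|w_\alpha\|^4\le\sum_i\frac{5D}{\lambda_i}\cdot\frac59\|G_i\|^2\le25D\nu .
\end{equation}

Let $\eta_\alpha$ be independent centered variables whose second, third, and fourth cumulants are $\omega_\alpha$, $\beta_\alpha$, and $\beta_\alpha^2/\omega_\alpha$. If $\beta_\alpha\ne0$, take $\beta_\alpha/\omega_\alpha$ times a centered Poisson variable of parameter $\omega_\alpha^3/\beta_\alpha^2$. Otherwise take a Gaussian. Define $\xi$ as $\sum_\alpha\eta_\alpha w_\alpha$ plus an independent centered Gaussian vector of covariance $\Sigma-\Sigma'$. Cumulants add, so $\xi$ has the required moments up to order three. Finally, $\Tr[\Sigma]^2\le\nu$ gives
\begin{equation}
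\mathbb E\!\left[\|\xi\|^4\right]=\sum_\alpha\frac{\beta_\alpha^2}{\omega_\alpha}\|w_\alpha\|^4+\Tr[\Sigma]^2+2\Tr[\Sigma^2]\le(25D+3)\nu ,
\end{equation}
which is at most $28D\nu$.
\end{proof}

The point $\pE[c]+\xi$ need not satisfy~\eqref{eq:variety}. We handle this with one step of the Newton--Schulz iteration for the polar decomposition. This step fixes isometries and sends all nearby matrices to contractions.

\begin{lemma}\label{lem:round}
There is a universal constant $K_0$ such that every $6$-pseudocode and every point $a\in\mathbb R^D$ satisfy
\begin{equation}
\pE[f]\le P(\cN,M)+K_0D\ \pE\!\left[\|c-a\|^4\right].
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar c\coloneqq\pE[c]$, $t\coloneqq c-\bar c$, and $\nu\coloneqq\pE[\|t\|^4]$. We have $\|t\|^4\preceq8\|c-a\|^4+8\|\bar c-a\|^4$, and the Cauchy--Schwarz inequality gives $\|\bar c-a\|^4\le\pE[\|c-a\|^4]$. Thus $\nu\le16\,\pE[\|c-a\|^4]$, and it suffices to bound $\pE[f]-P$ by a universal multiple of $D\nu$.

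Call $\psi_1,\ldots,\psi_M,V$ the blocks of $c$. Each block $X$ satisfies
\begin{equation}\label{eq:block}
X^\dagger X\equiv I,\qquad I-XX^\dagger\equiv(I-XX^\dagger)^2 ,
\end{equation}
in degrees two and four, respectively. The corresponding block $\bar X$ of $\bar c$ is a contraction, since $\bar X^\dagger\bar X\le\pE[X^\dagger X]=I$. Let $\phi$ act on each block by $\phi(X)\coloneqq\frac32X-\frac12XX^\dagger X$, and set
\begin{equation}
p(t)\coloneqq P-f(\phi(\bar c+t)).
\end{equation}
Since $\phi(X)\equiv X$, we have $f\circ\phi\equiv f$ in degree $12$, and so $\pE[p]=P-\pE[f]$.

If $\|t\|\le1$, then each block of $\bar c+t$ has singular values $\sigma\in[0,2]$. On this interval $|3\sigma-\sigma^3|\le2$, so every block of $\phi(\bar c+t)$ is a contraction. At such a point $f\le P$, because subnormalized states and an incomplete POVM can be completed without decreasing $f$. Therefore
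\begin{equation}\label{eq:ppos}
p(t)\ge0\qquad\text{whenever }\|t\|\le1 .
\end{equation}

Next, write $g_x=\psi_x^\dagger U^\dagger(V^\dagger\Pi_xV\otimes I_R)U\psi_x$, where $\Pi_x$ projects onto the rows of $V$ that belong to $V_x$. Expanding $f(\phi(\bar c+t))$ gives a linear combination of scalar-valued matrix products, which we call words. The moduli of the coefficients sum to at most $(\frac32\cdot2+\frac12\cdot8)^4=7^4$. Every factor of a word is either a constant contraction or a \emph{$t$-factor}, meaning a block of $t$ or its adjoint, possibly tensored with $I_R$. A word has at most twelve $t$-factors, and a word with $i$ of them has modulus at most $\|t\|^i$.

Let $J$ be the part of $p$ of degree at most three. Then $J(t)\ge-7^4\|t\|^4$ for all $t\in\mathbb R^D$. For $\|t\|\le1$, this follows from~\eqref{eq:ppos} by bounding the words in $p-J$. For $\|t\|\ge1$, it follows from $P\ge0$ by bounding the words in $J$. Lemma~\ref{lem:match} now yields
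\begin{equation}\label{eq:J}
\pE[J]=\mathbb E[J(\xi)]\ge-7^4\cdot28D\nu .
\end{equation}

Each word in $p-J$ can be split as $w_1^\dagger w_2$, where each vector $w_i$ contains between two and six $t$-factors. For a polynomial vector $w$, a constant contraction $C$, and a $t$-factor $T$, we have
\begin{equation}
\|Cw\|^2\preceq\|w\|^2,\qquad\|Tw\|^2\preceq\|t\|^2\|w\|^2,\qquad\|Tw\|^2\preceq4\|w\|^2 .
\end{equation}
The second relation is Lagrange's identity, applied to each $R$-component when $T$ contains $I_R$. The third follows from~\eqref{eq:block} and $\|(X-\bar X)w\|^2\preceq2\|Xw\|^2+2\|\bar Xw\|^2$, or the same relation with adjoints. It holds in degree $2\deg w+4$. Remove the factors of $w_i$ from the left, using the second relation for two $t$-factors and the third for the others. This gives $\|w_i\|^2\preceq4^4\|t\|^4$ in degree $14$. By the Cauchy--Schwarz inequality, $|\pE[w_1^\dagger w_2]|\le256\nu$.

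Hence $|\pE[p-J]|\le7^4\cdot256\nu$. Together with~\eqref{eq:J}, this proves that $\pE[f]-P\le7^4(28D+256)\nu$.
\end{proof}

\emph{The additive bound.}
Since $P_k\le d/M$, the levels $k<12$ are covered by taking $K_*$ large enough. Let $k\ge12$, and let $\pE$ be a $k$-pseudocode. We have $\|c\|^2\equiv M+|B|$. Apply Lemma~\ref{lem:local} with
\begin{equation}
F=\frac{c}{\sqrt{M+|B|}},\quad\Theta=0,\quad N=D+1,\quad e=1,\quad j=2,\quad r=k-6\ge\frac k2 .
\end{equation}
For $\theta>0$, reweighting by $K_u+\theta$ gives a $6$-pseudocode. Apply Lemma~\ref{lem:round} to it with $a=\sqrt{M+|B|}\,u'$, clear the denominator, and let $\theta\to0$. For every $u$, we obtain
\begin{equation}
\pE[K_uf]\le P\ \pE[K_u]+K_0D(M+|B|)^2\ \pE\!\left[K_u\|F-u'\|^4\right].
\end{equation}
Integrating over $u$ gives $\pE[f]\le P+K_0D(M+|B|)^2(2(D+1)/k)^4$. This proves~\eqref{eq:avg} with the first entry of the minimum.

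\emph{The relative bound.}
Let $\beta\coloneqq P(\cN,M)-1/M$. Fix a state $\rho_0$, and define $\Delta(X)\coloneqq\cN(X)-\Tr[X]\,\cN(\rho_0)$. Encode two of the messages by $\rho$ and $\rho_0$, decode with the Helstrom measurement, and never guess another message. This shows that $\|\Delta(\rho)\|_1\le2M\beta$ for every state $\rho$.

If $\beta=0$, then $\Delta=0$ and $f\equiv1/M$, so the gap is zero. Otherwise, splitting into Hermitian and anti-Hermitian parts gives $\|\Delta(|i\rangle\!\langle j|)\|_1\le4M\beta$. The Choi operator of $\Delta$ thus has operator norm at most $4M|A|\beta$, and
\begin{equation}
\cN'(X)\coloneqq\Tr[X]\frac{I_B}{|B|}+\frac{\Delta(X)}{4M|A||B|\beta}
\end{equation}
is a channel. Its objective $f'$ satisfies $f-1/M\equiv4M|A||B|\beta\,(f'-1/M)$ in degree four. Neither codes nor $k$-pseudocodes depend on the channel. So the gap for $\cN$ is $4M|A||B|\beta$ times the gap for $\cN'$, to which the additive bound applies. \hfill$\square$

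\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both parts magnify a certificate near one code. Derivative bounds for polynomials were used to prove degree lower bounds by Stengle~\cite{Ste96}. Quartic lower bounds on other domains appear in~\cite{ZG26,Blo26,ZB26}, and~\cite{ZB26} discusses the use of the Choi--Lam form for this purpose. Our task is to realize such obstructions as coding problems.

\begin{lemma}\label{lem:taylor}
Let $q$ be a vector-valued trigonometric polynomial on $\mathbb R^m$ with frequencies in $[-\ell,\ell]^m$, and let $q^{(2)}$ be its second-order Taylor polynomial at zero. If $\|q(t)\|\le C(\ell^{-2}+\|t\|^2)$ for all $t$, then
\begin{equation}
\|q(t)-q^{(2)}(t)\|\le C_mC\,\ell\,\|t\|^3\qquad(\|t\|\le1/\ell),
\end{equation}
where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
Fix a Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]^m$. Then $q(t)=\int\varphi(y)q(t-y/\ell)\,dy$, and each third derivative satisfies $\partial^\alpha q(t)=\ell^3\int(\partial^\alpha\varphi)(y)\,q(t-y/\ell)\,dy$. For $\|t\|\le1/\ell$, its norm is at most $C\ell\int|\partial^\alpha\varphi(y)|\,(1+(1+\|y\|)^2)\,dy$. The claim follows from Taylor's theorem.
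\end{proof}

Two further observations are common to both parts. First, we parametrize real unit vectors $z=(z_0,\ldots,z_m)$ by
\begin{equation}\label{eq:angles}
z_0=\prod_{i=1}^m\cos t_i,\qquad z_j=\sin t_j\prod_{i<j}\cos t_i\quad(1\le j\le m).
\end{equation}
Then $|z_j|\le|t_j|$ and $z_j=t_j+O(\|t\|^3)$ for $j\ge1$. Second, let $H_i$ be real symmetric matrices of order $m+1$, and put $h_i(z)\coloneqq z^TH_iz$. For an operator $\rho$ on $A=\mathbb C^2\otimes\mathbb C^{m+1}$, put $v_i(\rho)\coloneqq\Tr[(\sigma_Z\otimes H_i)\rho]$. If $\rho$ is a state, then $v(\rho)$ is a convex combination of vectors $\pm h(z)$ with $z$ a real unit vector. Indeed, only the real parts of the two diagonal blocks of $\rho$ contribute, and these are positive semidefinite.

\emph{Part (a).}
The Choi--Lam form
\begin{equation}
p(z)\coloneqq z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4
\end{equation}
is nonnegative but is not a sum of squares~\cite{CL77}. Take $m=4$ and $z=(z_0,\ldots,z_4)$. Since $p$ is a quadratic form in $z\otimes z$, for small $\theta>0$ there are vectors $h,h'$ of real quadratic forms with
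\begin{equation}
\|h(z)\|^2=\|z\|^4-\theta p(z),\qquad\|h'(z)\|^2=3\|z\|^4+\theta p(z).
\end{equation}
Let $\{G_i\}\cup\{G'_j\}$ be pairwise anticommuting traceless Hermitian unitaries on a system $B$, one for each component of $h$ and $h'$. For small $\alpha>0$, the map
\begin{equation}
\cN(\rho)\coloneqq\frac1{|B|}\Big(\Tr[\rho]\,I+\alpha\sum_iv_i(\rho)G_i\Big)
\end{equation}
is a channel. For states we have $\|v(\rho)\|\le1$ and $\|\cN(\rho_1)-\cN(\rho_2)\|_1=\alpha\|v(\rho_1)-v(\rho_2)\|$. Also $\|h(z)\|=1$ at $z=(1,0,0,0,0)$. Helstrom's formula therefore gives $P\coloneqq P(\cN,2)=(1+\alpha)/2$.

For a real unit vector $z$, put $\beta\coloneqq\theta p(z)\in[0,1]$ and
\begin{equation}
O\coloneqq\Big(1+\frac\beta2\Big)\sum_ih_i(z)G_i+\frac\beta2\sum_jh'_j(z)G'_j .
\end{equation}
Then $O^2=I$, since $(1+\beta/2)^2(1-\beta)+\beta^2(3+\beta)/4=1$. So the choice
\begin{equation}
\psi_1=|0\rangle\otimes z,\qquad\psi_2=|1\rangle\otimes z,\qquad V_1=\frac{I+O}2,\qquad V_2=\frac{I-O}2
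\end{equation}
solves~\eqref{eq:variety}. Through~\eqref{eq:angles}, this is a trigonometric polynomial $c(t)$ with frequencies in $[-6,6]^4$. Its success probability is $\frac12(1+\alpha(1+\beta/2)(1-\beta))$, so that
\begin{equation}\label{eq:deficit}
P-f(c(t))=\frac\alpha4(\beta+\beta^2)=\frac{\alpha\theta}4\,p(t)+O(\|t\|^6).
\end{equation}
The left side is also bounded by a constant times $\|t\|^4$ on all of $\mathbb R^4$.

We next pass to certificates. The constant $1$ is an interior point of the cone of polynomials that are $\succeq0$ in degree $2k+2$. Indeed, monomials $m_1,m_2$ of degree at most $k+1$ satisfy $\pm2m_1m_2\preceq m_1^2+m_2^2$ and $m_i^2\preceq\|c\|^{2\deg m_i}\equiv(M+|B|)^{\deg m_i}$. Every nonzero linear functional that is nonnegative on this cone is thus a positive multiple of a $k$-pseudocode. By separation, $0\preceq P+\delta-f$ in degree $2k+2$ whenever $\delta>P_k-P$.

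Suppose that $\liminf_kk^4(P_k-P)=0$. Along a subsequence, choose $w>0$ with $w^4>P_k-P$ and $kw\to0$. Restricting a certificate to $c(t)$ gives
\begin{equation}
w^4+P-f(c(t))=\|q(t)\|^2 ,
\end{equation}
where $q$ is a real vector-valued trigonometric polynomial with frequencies bounded by $\ell=6(k+1)$. For large $k$, Lemma~\ref{lem:taylor} applies with a constant $C$ independent of $k$. On the ball $\|y\|\le1$, the function $w^{-2}q(wy)$ then differs by $O(\ell w)$ from the quadratic polynomial $w^{-2}q^{(2)}(wy)$. By~\eqref{eq:deficit}, its squared norm is $1+\frac{\alpha\theta}4p(y)+O(w^2)$.

It follows that $1+\frac{\alpha\theta}4p$ is a limit of sums of squares of quadratic polynomials. This cone is closed, so the limit is itself such a sum. Taking terms of degree four shows that $p$ is a sum of squares, which is a contradiction. Hence the limit inferior is positive. Since $P_k$ is nonincreasing, part (a) follows for all $k$.

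\emph{Part (b).}
Take $m=2$, $\ell\coloneqq4L$, and $w\coloneqq\theta/\ell$, where $\theta\in(0,1/2)$ is a small universal constant. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero. Choose $H_0,\ldots,H_3$ so that
\begin{equation}
h_0(z)=z_0^2,\qquad h_i(z)=wz_0\langle a_i,z'\rangle\quad(i=1,2,3),\qquad z'\coloneqq(z_1,z_2).
\end{equation}
These matrices are contractions. Let $\cN_L$ be the measurement channel that outputs $(i,\pm)$ with probability $(1\pm v_i(\rho))/8$, for $i=0,\ldots,3$. Since $\sum_i|\langle a_i,z'\rangle|\le2\|z'\|$, Helstrom's formula gives
\begin{equation}\label{eq:trueb}
8P(\cN_L,2)-4\le\max_z\sum_{i=0}^3|h_i(z)|\le\max_z\left(z_0^2+2w|z_0|\|z'\|\right)\le1+w^2 .
\end{equation}

Suppose that $(\gamma,Y)$ satisfies~\eqref{eq:TT} with $8\gamma-4\le1+\frac{17}{16}w^2$. Restrict $Y$ to $\psi_1=|0\rangle\otimes z(t)$ and $\psi_2=|1\rangle\otimes z(t)$. From its diagonal entries, define $q_i\coloneqq8(Y_{i,+}+Y_{i,-})-1$. These are trigonometric polynomials with frequencies bounded by $\ell$. By~\eqref{eq:TT}, they satisfy $q_i\ge|h_i|$ and $\sum_{i=0}^3q_i\le8\gamma-4$. Since $1-z_0^2\le\|t\|^2$,
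\begin{equation}\label{eq:sumq}
\sum_{i=1}^3q_i(t)\le\|t\|^2+\frac{17}{16}w^2 .
\end{equation}
In particular, Lemma~\ref{lem:taylor} applies to $q_1,q_2,q_3$ with $C=2$.

Let $\mathbb E_i$ denote the average over the four points $t=\frac{3w}4(\pm a_i\pm a_i^\perp)$, where $a_i^\perp$ is a unit vector orthogonal to $a_i$. These three averages agree on quadratic polynomials, since each has mean zero and covariance $\frac9{16}w^2I$. Lemma~\ref{lem:taylor} and $q_i\ge|h_i|$ therefore give
\begin{equation}
\mathbb E_1[q_i]\ge\mathbb E_i[q_i]-O(\theta w^2)\ge\frac34w^2-O(\theta w^2)\qquad(i=1,2,3),
\end{equation}
with universal implied constants. Applying $\mathbb E_1$ to~\eqref{eq:sumq} yields $\frac{36}{16}-O(\theta)\le\frac98+\frac{17}{16}=\frac{35}{16}$, which is false for small $\theta$. Hence $8P_L^{\mathrm{TT}}-4\ge1+\frac{17}{16}w^2$. With~\eqref{eq:trueb}, this gives $P_L^{\mathrm{TT}}-P\ge w^2/128$, as required. \hfill$\square$

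\section{Size of the programs for $n$ channel uses}\label{app:nshot}

Here we prove Theorem~\ref{thm:nshot}. For $\cN^{\otimes n}$, use as variables the entries of $\psi_x$ and $V_x$, their complex conjugates, and the slack variables when present. Each variable carries one message label and at most two strings of length $n$ over fixed alphabets. The group $S_M\times S_n$ permutes the variables and the defining equations, and it fixes $f$. By convexity, we may restrict to invariant functionals.

Consider tuples of variables whose length is bounded in terms of $k$. The orbit of such a tuple is determined by the kinds of its variables, the pattern of equalities among their message labels, and the joint type of their strings. There are $\operatorname{poly}(n)$ orbits, with a bound independent of $M$. The size of each is a falling factorial in $M$ times a multinomial coefficient. Likewise, the number of ways to extend a fixed tuple to a longer one in a given orbit is a falling factorial times a product of multinomial coefficients.

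We use one unknown for the value of $\pE$ on each orbit of tuples of length at most $2k+2$. The linear conditions express normalization, commutativity, complex conjugation, and the equations in~\eqref{eq:pseudo} and~\eqref{eq:error}. It suffices to impose them for one representative of each orbit. Each of them, as well as the objective, is a sum over a bounded number of further labels and strings. The coefficients are constants or entries of $(\Gamma^{\cN})^{\otimes n}$, and the latter depend only on the joint type of their indices. We can therefore collect terms by orbit with $\operatorname{poly}(n)$ operations.

It remains to impose $H\ge0$, where $H\coloneqq(\pE[\bar mm'])_{m,m'}$ is the moment matrix indexed by tuples of length at most $k+1$. We use the regular $*$-representation of~\cite{KPS07}. The matrix $H$ belongs to the $*$-algebra of invariant matrices. A basis of this algebra consists of the zero-one indicator matrices $O_\alpha$ of the $\operatorname{poly}(n)$ orbits of pairs $(m,m')$. We have
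\begin{equation}
H\ge0\iff\left(\Tr\!\left[O_\alpha^\dagger HO_\beta\right]\right)_{\alpha,\beta}\ge0 .
\end{equation}
Indeed, the right side says that $\Tr[X^\dagger HX]\ge0$ for every $X$ in the algebra, and the projection onto the negative eigenspaces of $H$ is such an $X$. Each entry of the matrix on the right is a sum over triples of tuples whose summand is constant on orbits. It is thus a linear form in the unknowns, with coefficients that are sums of orbit sizes. This gives an SDP of the claimed size. \hfill$\square$

\end{document}
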